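\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\title{How Much Training Does a State Permutation Erase?\\
Minimax Regret of Recovering from the Permutation Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Lai and Xu proposed attacking a reinforcement learning agent by randomly permuting the names of the states that it observes in training. The victim then knows the transition kernel only up to relabeling. We ask what this knowledge is worth if the victim keeps learning after deployment. With $S$ states, $A$ actions, effective horizon $H\ge S$ and sufficiently many episodes $K$, we prove that the minimax regret is
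$H\sqrt{S\min\{A,S^{3/2}\}K}$
up to logarithmic factors. In the worst case, the attack therefore erases the whole benefit of training until the number of actions reaches $S^{3/2}$. Beyond that point, further actions cost the victim nothing: for every horizon, one algorithm has regret $\widetilde O(HS^{5/4}\sqrt K)$ with no dependence on $A$. If the victim also learns the rewards under the permuted names, the threshold is $S$ instead of $S^{3/2}$.
\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent is often trained on observations that an adversary can alter. Lu, Lai and Xu \cite{llx} studied randomized attacks that remain effective when the victim knows how they work. Their simplest attack needs no knowledge of the Markov decision process (MDP). It draws a uniform permutation of the states and applies it to each state observed in training, so the victim learns a relabeled copy $Y$ of the true kernel $X$. Their regret analysis concerns a victim that commits to one policy after seeing $Y$.

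A deployed victim can do more. Consider a warehouse robot that locates itself by reading tags, and suppose that the tag numbers were scrambled throughout training. The robot has a perfect model of its maneuvers, written in the wrong place names. Once deployed, it reads the true tags and receives a task in the true names. It could discard its model, or it could try to match the model to what it sees. \emph{How much regret does keeping the model save?}

The attack hides only $\log_2 S!$ bits, while a kernel has about $S^2A$ parameters, so one might expect a large saving. We show that there is a threshold. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Learning from scratch over $K$ episodes costs $\widetilde O(H\sqrt{SAK})$ for large $K$. With the permuted kernel in hand, the minimax regret is
\begin{equation}\label{main}
\widetilde\Theta\Big(H\sqrt{S\min\{A,S^{3/2}\}\,K}\Big)
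\qquad\text{for } H\ge S,\quad K\ge H^2S^8 .
\end{equation}
Tildes hide powers of $\ln(2SHK)$ throughout.

The exponent has a short explanation. There are $S^2$ hypotheses of the form ``this state is that state of my model.'' Each predicts a next-state distribution, but only up to the unknown names of the next states. Refuting one can therefore require a test of a whole distribution, which takes $\sqrt S$ times as many samples as a test of a mean. This gives $S^{5/2}$ in place of $SA$. The main work in the upper bound is to show that $\widetilde O(S)$ tests per state suffice, however many actions there are.

Section~\ref{sec:lower} proves the lower bound, and Sections~\ref{sec:state} and~\ref{sec:upper} prove the upper bound. Section~\ref{sec:rewards} treats a victim that also learned the rewards during training.

\textbf{Related works}: Three lines of work are closest.

(1) \textbf{Poisoned and anonymous dynamics.} The attack is taken from \cite{llx}. Deterministic poisoning of kernels was studied in \cite{rakhsha}. Micali and Zhu \cite{mz} reconstruct a Markov process up to isomorphism from walks without global state names. Our victim starts with that kind of knowledge and must recover the names. Canonne and Wimmer \cite{cw} test a single distribution that is promised to be a relabeling of a known one. We know of no earlier determination of the regret for an MDP known up to relabeling.

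(2) \textbf{Learning with and without a model class.} Tabular regret is well understood \cite{joa,aom,zjd}, and grows as $\sqrt A$. Transfer among finitely many MDPs is studied in \cite{bl,tpr}. For a finite class $\mathcal M$ of eluder dimension $d$, optimistic maximum likelihood \cite{omle,wzls} gives horizon-normalized regret of order $\sqrt{dK\ln|\mathcal M|}$. Here $|\mathcal M|$ is up to $S!$ and $d$ can be of order $S^2$, so this expression is no better than $S^{3/2}\sqrt K$ in the worst case. Viewing $X$ as a linear mixture \cite{zg} uses $S^4$ parameters. We obtain $S^{5/4}\sqrt K$ and show that the exponent is optimal.

(3) \textbf{Borrowed techniques.} The $\sqrt S$ cost of uniformity testing, and its second-moment lower bound, come from \cite{paninski}. We use the Hellinger identity test of \cite{dkw}. Likelihood confidence sets and the variance argument in Lemma~\ref{lem:sim} are standard \cite{aom,omle,wzls}. The potential in Lemma~\ref{lem:pot} is a smoothed version of the ball-growing potentials used in metric decompositions \cite{frt}. Our heavy-tailed phase lengths are inspired by universal restart schedules \cite{lsz}.

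\section{Problem Formulation}
The MDP has $S\ge2$ states, $A$ actions, a kernel $X$, a discount factor $\gamma\in(0,1)$ and a start state $s_0$. As in the permutation experiment of \cite{llx}, the reward $r(s,a)\in[0,1]$ is a fixed function of the true state and the action. We write $V_X^\pi$ and $V_X^*$ for the value of a policy and the optimal value. Both lie in $[0,H]$. The letters $c,C$ denote positive absolute constants.

\textbf{Attack setting.} The victim knows $r$, $\gamma$, $s_0$ and a kernel $Y$ such that
\begin{equation}\label{perm}
X(y\mid s,a)=Y(\sigma y\mid\sigma s,a)\qquad\text{for all }s,a,y,
\end{equation}
where $\sigma$ is an unknown permutation. We call the true names \emph{labels}, and we call $\sigma s$ the \emph{type} of the label $s$. As in the formal model of \cite{llx}, $Y$ is all that the victim takes from training.

\textbf{Deployment.} The victim plays $K$ episodes in the true environment, each starting at $s_0$. At each step it chooses an action, collects the reward and observes the next label. The episode then ends with probability $1-\gamma$. The victim knows $K$, and may randomize and use its whole history.

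\textbf{Definition:} (Regret) Let
\[
\Reg=K\,V_X^*(s_0)-\E[\text{total reward}],\qquad
\cR=\sup_{Y,r,s_0}\ \inf_{\text{victim}}\ \max_\sigma\ \Reg .
\]

Our lower bounds hold on average over a prior supported on relabelings of one kernel. For such a prior, a uniformly permuted copy of $X$ is independent of $X$. These bounds are therefore instances of the Bayesian model of \cite{llx}, with zero mutual information. Our upper bounds hold for every $\sigma$.

\textbf{Learning from scratch.} We use the following baseline.

\begin{theorem}[Zhang, Ji and Du \cite{zjd}]
Consider time-homogeneous episodic MDPs with horizon $H'$ and nonnegative rewards totaling at most $1$ per episode. There is an algorithm whose regret over $K$ episodes is at most $(\sqrt{SAK}+S^2A)\,\mathrm{polylog}(SAH'K/\delta)$ with probability at least $1-\delta$.
\end{theorem}

To apply it, represent termination by an absorbing state, take $H'=\lceil H\ln(2HK)\rceil$ and $\delta=1/(2K)$, and divide rewards by $H'$. Truncation loses at most $H\gamma^{H'}\le1/K$ per episode. For $A\le S^{3/2}$, a victim that ignores $Y$ thus achieves
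\begin{equation}\label{scratch}
\Reg=\widetilde O\big(H\sqrt{SAK}+HS^2A\big).
\end{equation}

\section{Lower bound on regret caused by the permutation attack}\label{sec:lower}

\begin{theorem}\label{thm:lower}
If $S\ge1025$, $A\ge2$, $H\ge S$ and $K\ge H^2S^8$, then
\[
\cR\ge cH\sqrt{S\min\big\{A,\ S^{3/2}/\sqrt{\ln S}\big\}\,K}.
\]
\end{theorem}

\begin{proof}
Let $n\ge256$ be the largest power of two with $4n+1\le S$. Set
\[
I=\min\{n,A-1\},\quad
M=\min\Big\{\Big\lfloor\frac{A-1}{I}\Big\rfloor,\Big\lfloor\sqrt{\frac{n}{2\ln n}}\Big\rfloor\Big\},\quad
J=nIM,\quad \epsilon=\frac1{16}\sqrt{\frac JK}.
\]
We have $cS\min\{A,S^{3/2}/\sqrt{\ln S}\}\le J\le S^{5/2}$. In particular $K\ge H^2J^3$, and it suffices to prove a bound of $cH\sqrt{JK}$.

\emph{The MDP.} Besides $s_0$, there are $2n$ absorbing \emph{targets} and a \emph{pool} of $n$ \emph{free} and $n$ \emph{taxed} labels. Leftover states are absorbing and unreachable. Among the actions, $IM$ are \emph{probes}, indexed by $(i,v)\in[I]\times[M]$. The others are \emph{redraws}.

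Fix a sign vector $\xi$ on the targets with sum zero. The reward at a target $y$ is $(1+\xi(y))/2$. A probe at a taxed label has reward $0$. All other rewards are $1/2$.

Let $\chi_1,\dots,\chi_M$ be orthogonal sign vectors on the targets, each with sum zero; rows of a Sylvester--Hadamard matrix will do. Fix distinct taxed labels $p_1,\dots,p_I$. Under $Y$, any action at $s_0$ and any redraw in the pool lead to a uniform pool state. The probe $(i,v)$ at $p_i$ leads to target $y$ with probability $(1+\epsilon\chi_v(y))/(2n)$. Every other probe in the pool leads to a uniform target.

\emph{The prior.} Draw $\omega=(s,i,v)$ uniformly from the $J$ triples with $s$ free. Draw $\tau$ uniformly among the permutations of the targets with $\chi_v\circ\tau=\xi$. Let $\sigma$ swap $s$ with $p_i$, act as $\tau$ on the targets, and fix everything else.

Under $X$, redraws are still uniform. The nonuniform probes are $(i,v')$ at $s$ and $(i',v')$ at $p_{i'}$ for $i'\ne i$. Each leads to $y$ with probability $(1+\epsilon\chi_{v'}(\tau y))/(2n)$. By orthogonality, the resulting mean of $\xi$ is $\epsilon$ if $v'=v$, and zero otherwise.

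\emph{Regret in terms of counts.} Let $N_1$ count the probes $(i,v)$ at $s$, let $N_2$ count the probes $(i,\cdot)$ at $s$, and let $N_3$ count all probes at taxed labels. Put $\Delta=\gamma H\epsilon/2\le1/4$. A probe is followed by $\gamma H$ steps in expectation, so the expected total reward is at most
\[
KH/2+\Delta\,\E N_1-(\tfrac12-\Delta)\,\E N_3 .
\]

For each episode, draw in advance its length and its sequence of uniform pool labels. Let $B$ count the episodes in which a victim that always redraws would get to act at $s$. Then $N_1\le B$, and $B$ is binomial with parameters $K$ and
\[
\alpha=\sum_{t\ge1}\frac{\gamma^t}{2n}\Big(1-\frac1{2n}\Big)^{t-1}
=\frac{\gamma}{2n(1-\gamma)+\gamma}\ge\frac13 .
\]
The policy that redraws until $s$ and then plays $(i,v)$ has value $H/2+\alpha\Delta$. Hence
\begin{equation}\label{count}
\Reg\ge\E\big[\Delta(B-N_1)+N_3/4\big],
\end{equation}
and the quantity inside the expectation is nonnegative.

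\emph{A stopped experiment.} Put $n_1=16K/J$, so that $\epsilon^2n_1=1/16$. Give $N_1,N_2,N_3$ the caps $n_1,Mn_1,n_1$. Stop recording the history when the victim has chosen a probe that takes a count above its cap, before the outcome is seen. Let $\mathcal E_\omega$ be the event that recording is not stopped by $N_1$ or $N_2$. This event is determined by the recorded history. On it, the final counts satisfy $N_1\le n_1$ or $N_3>n_1$.

Let $\PP_0$ be the law of the interaction when every probe in the pool has a uniform outcome. It does not depend on $\omega$. An episode contains at most one such probe. Averaged over $\omega$, we thus have $\E_0N_1\le K/J$ and $\E_0N_2\le MK/J$. By Markov's inequality, the average of $\PP_0(\mathcal E_\omega)$ is at least $7/8$.

\emph{Change of measure.} Fix $\omega$. The likelihood ratio $\Lambda_\tau$ of the recorded history with respect to $\PP_0$ is a product of factors $1+\epsilon\chi_{v'}(\tau y)$, one for each nonuniform probe. For an independent copy $\tau'$ of $\tau$, define
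\[
z_{v'}=\frac1{2n}\sum_y\chi_{v'}(\tau y)\chi_{v'}(\tau'y),\qquad
z=\max\big(\{0\}\cup\{z_{v'}:v'\ne v\}\big).
\]
Under $\PP_0$, such a probe multiplies $\Lambda_\tau\Lambda_{\tau'}$ by a factor of conditional mean $1+\epsilon^2z_{v'}$. Dividing by these means gives a nonnegative martingale with boundedly many updates. The caps bound the product of the means on every path. Since $z_{v'}\le1$,
\[
\E_0[\Lambda_\tau\Lambda_{\tau'}]\le\exp(2\epsilon^2n_1+\epsilon^2Mn_1z)=\exp(1/8+Mz/16).
\]

For $v'\ne v$, the vector $\chi_{v'}$ has sum zero on each of the sets $\{\chi_v=\pm1\}$. Given $\tau'$, each half $\{\xi=\pm1\}$ therefore contributes to $2nz_{v'}$ twice a sum of $n/2$ draws without replacement from a balanced population of signs. The two halves are independent. A sum of $k$ such draws has moment generating function at most $e^{t^2k/2}$ \cite[Theorem 4]{hoeffding}. Thus $\E e^{\lambda z_{v'}}\le e^{\lambda^2/(2n)}$.

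Taking $\lambda=\sqrt{2n\ln n}$ gives $\E e^{\lambda z}\le Mn\le n^2$. By Jensen's inequality and the choice of $M$,
\[
\E e^{Mz/16}\le n^{2M/(16\lambda)}\le e^{1/16}.
\]
So the mixture $\E_\tau\Lambda_\tau$ has second moment at most $e^{3/16}$ under $\PP_0$. The true law of the recorded history given $\omega$ is then within total variation $\frac12\sqrt{e^{3/16}-1}<\frac14$ of its law under $\PP_0$.

Under the prior, $\mathcal E_\omega$ therefore has probability at least $5/8$. Chebyshev's inequality gives $\PP(B<K/6)\le12/K\le1/8$. Since $n_1\le K/16$, the prior average of \eqref{count} is at least
\[
\frac12\min\Big\{\frac{\Delta K}{10},\frac{4K}{J}\Big\}\ge\frac{H\sqrt{JK}}{1280},
\]
where we used $\gamma\ge1/2$ and $K\ge H^2J^3$.
\end{proof}

\section{Recovering the transitions of one state}\label{sec:state}
Fix a label $s$, and write $g(a)=g(\cdot\mid a)=X(\cdot\mid s,a)$. A \emph{candidate of type $i$} is a pair $m=(i,\tau)$, where $\tau$ is any permutation. It predicts $m(y\mid a)=Y(\tau y\mid i,a)$. By \eqref{perm}, the \emph{true candidate} $(\sigma s,\sigma)$ predicts $g$. We compare distributions by the Hellinger metric
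\[
h(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2 .
\]
The laws of $n$ independent samples from $p$ and from $q$ are within total variation $\sqrt n\,h(p,q)$.

\begin{theorem}[special case of {\cite[Theorem 1]{dkw}}]\label{thm:dkw}
There is a constant $C_0\ge1$ with the following property. For a known distribution $q$ on $S$ points and $0<\eta\le2$, a test using $\lceil C_0\sqrt S/\eta\rceil$ samples from $p$ distinguishes $p=q$ from $h^2(p,q)\ge\eta$ with error probability at most $1/3$.
\end{theorem}

Fix $L\ge1$ and put $\kappa=3C_0\lceil72L\rceil\sqrt S$.

\begin{lemma}\label{lem:test}
For every $q$ and $n\ge1$, there is a test on $n$ samples from $p$ that accepts if $nh^2(p,q)\le1/144$ and rejects if $nh^2(p,q)>\kappa$, in each case with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
If $\kappa/n\ge2$, always accept. Otherwise run the test of Theorem~\ref{thm:dkw} with $\eta=\kappa/n$ on $\lceil72L\rceil$ disjoint blocks, and take the majority. Each block needs at most $3C_0\sqrt S/\eta$ samples, so the blocks fit. If $nh^2(p,q)\le1/144$, the law of a block is within total variation $1/12$ of its law under $q$. In both cases, each block is thus correct with probability at least $7/12$. Hoeffding's inequality finishes the proof.
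\end{proof}

\textbf{Batches.} Data arrive in at most $K$ rounds. In each round, an action $a$ is chosen using the past, and a fresh i.i.d.\ sequence from $g(a)$ is revealed one term at a time. The \emph{batch} consists of its first $n$ terms, where $0\le n\le n_{\max}$. The decision to take another term may depend on anything observed so far.

We maintain a set $\cV$ of candidates, initially all of them. Let $\mathcal F$ consist of the $S^2$ functions $a\mapsto Y(j\mid i,a)$. For a label $y$ and $f\in\mathcal F$, define
\[
\Lambda_y(f)=\prod_{t:\,y_t=y}f(a_t)\prod_{t:\,y_t\ne y}\big(1-f(a_t)\big),
\]
where $(a_t,y_t)$ runs over all samples in the batches so far.

\begin{algorithm}[h]
\caption{Updating $\cV$ with a batch of size $n\ge1$ for action $a$}\label{alg:update}
\begin{algorithmic}[1]
\State Before seeing the batch, fix one representative $m_i\in\cV$ of each remaining type $i$.
\For{each representative $m_i$}
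\State Run the test of Lemma~\ref{lem:test} on the batch with $q=m_i(a)$.
\State If it accepts, delete every $m$ with $nh^2(m(a),q)>\kappa$.
\EndFor
\State Delete every $m$ with $\Lambda_y(m(y\mid\cdot))<e^{-L}\max_{f\in\mathcal F}\Lambda_y(f)$ for some $y$.
\State If $\cV$ is now empty, undo the deletions of this round.
\end{algorithmic}
\end{algorithm}

\textbf{Definition:} (Wide batch) The \emph{width} of a round is $w=\max_{m,m'\in\cV}h(m(a),m'(a))$, computed before the update. Its batch is \emph{wide} if $nw^2\ge9\kappa$.

\begin{theorem}\label{thm:state}
With probability at least $1-(2S^3+KSn_{\max})e^{-L}$, the true candidate is never deleted and at most $CSL\ln^2(2S)$ batches are wide.
\end{theorem}

We will show that a wide batch either separates labels that were hard to tell apart, or deletes an entire type. There are about $S^2$ pairs of labels, but the next lemma limits the first outcome to $\widetilde O(S)$ rounds.

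\begin{lemma}\label{lem:pot}
Let $D>0$ and $T=9D\ln(2S)$. For points $u_1,\dots,u_S$ in a Euclidean space, put
\[
\Phi=\sum_y\ln Z_y,\qquad Z_y=\sum_z e^{-\|u_y-u_z\|^2/T}.
\]
Then $0\le\Phi\le S\ln S$. Suppose that a permutation $\varphi$ satisfies $\|u_y-u_{\varphi y}\|^2\le D$ for all $y$. Appending a real coordinate $x_y$ to each $u_y$ decreases $\Phi$ by at least
\[
\frac1{12}\Big(1-\exp\Big(-\frac1{4T}\sum_y(x_y-x_{\varphi y})^2\Big)\Big).
\]
\end{lemma}

\begin{proof}
The first claim holds because $1\le Z_y\le S$. Define probability vectors $\mu_y(z)=e^{-\|u_y-u_z\|^2/T}/Z_y$.

We first show that nearby points have overlapping vectors. Suppose that $\|u_y-u_{y'}\|^2\le D$, with the two points named so that $Z_y\ge Z_{y'}$. Let $R=\sqrt{T\ln(2S)}$. The points $z$ with $\|u_y-u_z\|\le R$ have $\mu_y$-mass at least $1-Se^{-R^2/T}=1/2$. For these points,
\[
\|u_{y'}-u_z\|^2-\|u_y-u_z\|^2\le2R\sqrt D+D\le T,
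\]
so $\mu_{y'}(z)\ge\mu_y(z)/e$. Hence $\sum_z\min\{\mu_y(z),\mu_{y'}(z)\}\ge1/(2e)>1/6$.

Let $\psi(t)=1-e^{-t^2/T}$ and $e_y=\sum_z\mu_y(z)\psi(x_y-x_z)$. The new coordinate multiplies $Z_y$ by $1-e_y$, so $\Phi$ decreases by at least $\sum_ye_y$. Every $x_z$ is at distance at least $|x_y-x_{\varphi y}|/2$ from one of $x_y$ and $x_{\varphi y}$. The overlap bound therefore gives
\[
e_y+e_{\varphi y}\ge\tfrac16\,\psi\big((x_y-x_{\varphi y})/2\big).
\]
Sum over $y$ and use the subadditivity of $t\mapsto1-e^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
\emph{The good event.} For each $y$ and $f\in\mathcal F$, let $W=\Lambda_y(f)/\Lambda_y(g(y\mid\cdot))$. As samples arrive, both
\[
W\qquad\text{and}\qquad
\sqrt W\,\exp\Big(\frac12\sum_t\big(\sqrt{f(a_t)}-\sqrt{g(y\mid a_t)}\big)^2\Big)
\]
are nonnegative supermartingales starting at $1$. For the second, use
$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-\frac12(\sqrt p-\sqrt q)^2$.
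By Ville's inequality, all these processes stay below $e^L$, except with probability $2S^3e^{-L}$.

Next, in each round and for each representative, consider the test of Lemma~\ref{lem:test} on every prefix of length at most $n_{\max}$ of that round's sequence. All these tests meet their guarantees, except with probability $KSn_{\max}e^{-L}$. We work on the intersection of the two events.

The true candidate survives line 4, since an accepted $q$ has $nh^2(g(a),q)\le\kappa$. It survives line 6 since $W\le e^L$. A candidate $m$ that survives line 6 has $W\ge e^{-L}$ for $f=m(y\mid\cdot)$. The second supermartingale then gives
\begin{equation}\label{label}
\sum_t\big(\sqrt{m(y\mid a_t)}-\sqrt{g(y\mid a_t)}\big)^2\le3L
\qquad\text{for every label }y.
\end{equation}

\emph{Separating batches.} At the start of a round, let $u_y=(\sqrt{g(y\mid a_t)})_t$, with one coordinate for each earlier sample. Call a permutation $\varphi$ \emph{admissible} if $\|u_y-u_{\varphi y}\|^2\le12L$ for all $y$. Call the batch \emph{separating} if some admissible $\varphi$ satisfies
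\[
nh^2\big(g(a)\circ\varphi,\,g(a)\big)>1/144 .
\]
A batch changes the distances between the $u_y$ exactly as appending $x_y=\sqrt{n\,g(y\mid a)}$ would. Apply Lemma~\ref{lem:pot} with $D=12L$. The potential never increases, and a separating batch decreases it by at least $c/T$. There are thus at most $CSL\ln^2(2S)$ separating batches.

\emph{Other wide batches.} Let $m=(i,\tau)$ and $m'=(i,\tau')$ be candidates of the same type in $\cV$, and let $\varphi=\tau'^{-1}\tau$. Then $m(y\mid\cdot)=m'(\varphi y\mid\cdot)$. By \eqref{label}, the vector $(\sqrt{m(y\mid a_t)})_t$ is within $\sqrt{3L}$ of both $u_y$ and $u_{\varphi y}$. So $\varphi$ is admissible. If the batch is not separating, the triangle inequality through $g(a)\circ\varphi$ gives
\begin{equation}\label{same}
\sqrt n\,h(m(a),g(a))\le\sqrt n\,h(m'(a),g(a))+\tfrac1{12}.
\end{equation}

Now suppose that the batch is wide and not separating. Apply \eqref{same} to the representative of type $\sigma s$ and the true candidate. The representative's prediction $q$ satisfies $\sqrt n\,h(q,g(a))\le1/12$, so it is accepted.

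Since the batch is wide, some $m\in\cV$ has $\sqrt n\,h(m(a),g(a))\ge\frac32\sqrt\kappa$. By \eqref{same}, every $m'\in\cV$ of the same type as $m$ satisfies
\[
\sqrt n\,h(m'(a),q)\ge\tfrac32\sqrt\kappa-\tfrac16>\sqrt\kappa .
\]
Line 4 deletes this entire type. That can happen at most $S$ times.
\end{proof}

\section{Learning with a permuted kernel}\label{sec:upper}
Theorem~\ref{thm:state} counts only batches that are long enough, and each batch uses a single action. The victim must therefore keep its policy fixed for a while. The right duration differs between states and depends on unknown visit probabilities. Algorithm~\ref{alg:main} handles all states at once by drawing the duration from a heavy-tailed law.

\begin{theorem}\label{thm:upper}
For all $S,A,\gamma,K$, and all $Y,r,s_0,\sigma$, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le CHS^{5/4}\sqrt K\,\ln^3(2SHK).
\]
\end{theorem}

\begin{algorithm}[h]
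\caption{Recovery from the permutation attack}\label{alg:main}
\begin{algorithmic}[1]
\State Set $n_{\max}=\lceil HK\rceil$ and $L=\ln(3S^4K^2n_{\max})$.
\State For each label $s$, let $\cV_s$ contain all candidates.
\For{phases $j=1,2,\dots$, until $K$ episodes have been played}
\State Choose $m_s\in\cV_s$ for all $s$ and a deterministic stationary $\pi_j$ to maximize
\Statex \hspace{4em}$V_Q^{\pi_j}(s_0)$, where $Q(\cdot\mid s,a)=m_s(a)$.
\State Independently draw $\ell_j\in[K]$ with $\PP(\ell_j\ge t)=1/t$ for $t\in[K]$.
\State Play $\pi_j$ for $\ell_j$ episodes.
\State For each $s$, run Algorithm~\ref{alg:update} on this phase's transitions from $s$,
\Statex \hspace{4em}keeping at most the first $n_{\max}$.
\EndFor
\end{algorithmic}
\end{algorithm}

For a fixed policy in the true environment, let $\rho_s$ be the probability that an episode contains a step at $s$. Given that it does, the number of such steps is geometric; let $b_s$ be its mean, with $b_s=1$ if $\rho_s=0$. Then $\sum_s\rho_sb_s=H$.

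\begin{lemma}\label{lem:sim}
Let $\pi$ be deterministic and stationary. Suppose that $h\big(Q(\cdot\mid s,\pi(s)),X(\cdot\mid s,\pi(s))\big)\le w_s$ for all $s$. Then
\[
V_Q^\pi(s_0)-V_X^\pi(s_0)\le18H\sqrt\Psi,\qquad
\Psi=\sum_s\rho_s\min\{1,b_sw_s^2\}.
\]
\end{lemma}

\begin{proof}
We may assume $\Psi\le1$. Write $V=V_Q^\pi$, and let $X_s,Q_s$ be the rows selected by $\pi$. Call $s$ bad if $b_sw_s^2>1$. Run the true chain without termination, and let $\zeta$ be its first time at a bad state. Put
\[
d(s)=\E\sum_{t<\zeta}\gamma^t\mathbf 1\{s_t=s\},\qquad
e(s)=|(Q_s-X_s)V|,\qquad z=\frac\gamma H\sum_sd(s)e(s).
\]
The function $d$ vanishes on bad states and satisfies $d(s)\le\rho_sb_s$. Hence $\sum_sd(s)w_s^2\le\Psi$. Also $\E\gamma^\zeta\le\sum_{s\text{ bad}}\rho_s\le\Psi$. Unrolling the two Bellman equations until $\zeta$ gives
\[
V_Q^\pi(s_0)-V_X^\pi(s_0)\le Hz+H\Psi .
\]

Let $v(s)$ be the variance of $V$ under $X_s$. Center $V$ at $X_sV$ and use the identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. This gives
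\[
e(s)\le2w_s\sqrt{v(s)}+Hw_s^2 .
\]
Since $V(s)-\gamma X_sV\le1+\gamma e(s)$, we also have
\[
\gamma v(s)\le\gamma X_s(V^2)-(\gamma X_sV)^2
\le\big[\gamma X_s(V^2)-V(s)^2\big]+2H(1+\gamma e(s)).
\]
Weighted by $d$, the bracketed terms telescope to at most $H^2$. Therefore $\gamma\sum_sd(s)v(s)\le H^2(3+2z)$. By Cauchy--Schwarz,
\[
z\le2\sqrt{\Psi(3+2z)}+\Psi\le2\sqrt{3\Psi}+z/2+5\Psi .
\]
Thus $z\le17\sqrt\Psi$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:phase}
Condition on the history before a phase. Let $w_s$ be the width of $\cV_s$ at the chosen action, and put $\theta_s=\rho_s\min\{1,b_sw_s^2/(9\kappa)\}$. Then
\[
\theta_s\le34\,\PP(\text{the batch at $s$ is wide})+17/K .
\]
\end{lemma}

\begin{proof}
Assume $\theta_s>17/K$. Let $n_*=9\kappa/w_s^2$ and $t=\lceil16/\theta_s\rceil$. Then $t\le17/\theta_s\le K$ and $n_*\le\rho_sb_s/\theta_s\le n_{\max}$.

The number of steps at $s$ in $t$ episodes has mean $t\rho_sb_s\ge16n_*$ and variance at most $2t\rho_sb_s^2$. By Chebyshev's inequality, it is at least half its mean with probability at least $1-8/(t\rho_s)\ge1/2$. Independently, the phase has at least $t$ episodes with probability $1/t\ge\theta_s/17$. When both events occur, the batch is wide.
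\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the analysis, let the algorithm complete $K$ full phases. This only adds episodes, each with nonnegative expected regret. Let $G_j=V_X^*(s_0)-V_X^{\pi_j}(s_0)$. Since $\ell_j$ is independent of $G_j$ and $\E\ell_j\le1+\ln K$,
\[
\Reg\le(1+\ln K)\sum_{j=1}^K\E G_j .
\]

By the choice of $L$, the conclusion of Theorem~\ref{thm:state} holds at all labels with probability at least $1-1/K$. On this event, $X$ is one of the kernels available in line 4, so $V_Q^{\pi_j}(s_0)\ge V_X^*(s_0)$. Lemma~\ref{lem:sim}, applied with the widths of phase $j$, then gives $G_j\le18H\sqrt{\Psi_j}$. Hence
\[
\sum_j\E G_j\le H+18H\Big(K\sum_j\E\Psi_j\Big)^{1/2}.
\]

In each phase, $\Psi_j\le9\kappa\sum_s\theta_s$. The expected number of wide batches over all phases and labels is at most $CS^2L\ln^2(2S)+S$. Lemma~\ref{lem:phase} therefore yields
\[
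\sum_j\E\Psi_j\le C\kappa S^2L\ln^2(2S)\le CS^{5/2}L^2\ln^2(2S).
\]
Combining the three displays with $L\le C\ln(2SHK)$ proves the theorem.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lower}, the minimax regret $\cR$ is given by \eqref{main}.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} is the lower bound. For $A>S^{3/2}$, use Theorem~\ref{thm:upper}. For $A\le S^{3/2}$, use \eqref{scratch}, whose first term dominates because $K\ge S^3A$.
\end{proof}

\section{Extension to victims that learn rewards in training}\label{sec:rewards}
So far, training revealed only $Y$, as happens when the task is specified at deployment. If training also shows the rewards of that task, the victim can learn $r'(i,a)=r(\sigma^{-1}i,a)$. Let $\cR^+\le\cR$ be the minimax regret when $r'$ is given as well.

\begin{theorem}\label{thm:rewards}
If $S$ and $A$ exceed an absolute constant, $\gamma\ge1/2$ and $K\ge S^4$, then
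\[
\cR^+=\widetilde\Theta\big(H\sqrt{S\min\{A,S\}K}\big).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} The victim computes a deterministic optimal policy $\pi'$ for $(Y,r')$. The policy $\pi'\circ\sigma$ is optimal for $(X,r)$, and uses only the at most $\min\{A,S\}$ actions in the range of $\pi'$. Apply \eqref{scratch} to these actions.

\emph{Lower bound.} Let $n$ and $I$ be the largest powers of two not exceeding $S-3$ and $\min\{A,S-3\}$ respectively. From $s_0$, every action leads to a uniform state in a pool of size $n$. From the pool, the chain moves to one of two absorbing states. One of these has reward $1$, and all other rewards are zero.

In $Y$, each pool state has a \emph{correct} action in $[I]$, and each of these actions is correct at $n/I$ states. The correct action reaches the rewarding state with probability $(1+\epsilon)/2$. Other actions reach it with probability $1/2$. Let $\sigma$ be uniform on the pool and fix the other states. Then $r'=r$, and the regret is $\gamma H\epsilon/2$ times the expected number of incorrect actions in the pool. Put
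\[
\theta=1/400,\qquad t=\lceil K/(\theta nI)\rceil,\qquad \epsilon=\theta/\sqrt t .
\]

For a pair $(s,a)$ with $a\in[I]$, the laws of its first $t$ outcomes under ``correct'' and ``incorrect'' are within total variation $\epsilon\sqrt t=\theta$. They therefore share a component of weight $1-\theta$. We can simulate the interaction using questions of the form ``is $a$ correct at $s$?'' as follows. Toss a coin with heads probability $\theta$ for each pair. On tails, draw its first $t$ outcomes from the shared component. Ask the question only on heads, or when the pair is used more than $t$ times.

By Markov's inequality, with probability at least $7/8$ we ask at most $8\theta nI+K/t\le9\theta nI$ questions. Fix all randomness except $\sigma$. The positions of the first $n/2$ positive answers determine the pairs that received them. Any $n/2$ specified pairs are all correct with probability at most $(2/I)^{n/2}$. So the probability of $n/2$ positive answers among the first $9\theta nI$ questions is at most
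\[
\binom{\lfloor9\theta nI\rfloor}{n/2}\Big(\frac2I\Big)^{n/2}\le(36e\theta)^{n/2}\le\frac18 .
\]
By Chebyshev's inequality and a union bound, every pool label is visited at least $K/(4n)$ times, except with probability $8n^2/K\le1/8$.

With probability at least $5/8$, there are thus $n/2$ labels that are each visited at least $K/(4n)$ times and receive their correct action at most $t$ times. For $I\ge16/\theta$ we have $t\le K/(8n)$, so at least $K/16$ actions are incorrect. The regret is at least $cH\epsilon K\ge cH\sqrt{nIK}$.
\end{proof}

\section{Conclusion}
We determined, up to logarithmic factors, the worst-case regret of recovering from the permutation attack at long horizons. The permuted kernel gives no advantage over learning from scratch for $A\le S^{3/2}$, and it removes all further dependence on $A$. Knowing the permuted rewards moves this threshold to $S$.

Three limitations remain. First, our algorithm searches over permutations, and we make no claim about its running time. Second, Theorem~\ref{thm:lower} needs $H\ge S$ and a large polynomial number of episodes. For $2\le H<S$ and unrestricted $A$, Theorems~\ref{thm:upper} and~\ref{thm:rewards} leave the exponent of $S$ between $1$ and $5/4$. Third, our hard priors use only some relabelings of the kernel. The regret under the uniform prior on all relabelings remains open.

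\end{document}
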